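\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Nonlinear aggregation of nearest neighbor rules:\\ universal consistency at a logarithmic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear aggregation classifier takes a majority vote among those of $l$ held-out observations on which $M$ experts answer exactly as they do at the query point. We study it when the experts are the $1,3,\dots,(2M-1)$-nearest neighbor rules computed from $k$ other observations in $\RR^d$. Although there are $2^M$ possible lists of answers, the rule is universally consistent if and only if $M\to\infty$, $l\to\infty$ and $\min\{M/k,\,k^{3d/2}/l\}\to0$. In particular, all the nearest neighbor rules can be aggregated at once. The price is speed: for smooth distributions with margin exponent $\beta$ and $l=O(k)$, no choice of $M$ gives a polynomial rate. Over a wide range of $M$ the excess risk is equivalent to $C(\log l)^{-1-\beta}$, where $C$ is explicit and involves the entropy of the sign runs of a simple random walk.
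\end{abstract}

\section{Introduction}

A nearest neighbor rule needs a number of neighbors, and a natural way of avoiding this choice is to compute the rule for many values and aggregate the results. Cholaquidis, Fraiman, Kalemkerian and Llop \cite{cfkl}, building on Mojirsheibani \cite{moj99,moj02} and Biau et al.\ \cite{cobra}, study a nonlinear way of aggregating. One part of the sample, of size $k$, trains $M$ experts. A new point is then classified by a vote among the points of the other part, of size $l$, that receive the same $M$ answers. The first experiment in \cite{cfkl}, called there the homogeneous case, aggregates nearest neighbor rules with eight consecutive odd numbers of neighbors, and the aggregate does better than each of them. This suggests a question. What happens if we keep adding consecutive nearest neighbor rules, or simply use all of them?

The results of \cite{cfkl} do not answer it, since $M$ is fixed there. Asymptotic optimality results for general experts can also be found in Mojirsheibani \cite{moj99,moj02} and Balakrishnan and Mojirsheibani \cite{bm}; see Fischer and Mougeot \cite{fm} for an overview. For general experts the usual histogram estimate gives a remainder $\sqrt{2^M/l}$, which is void once $M\ge\log_2l$. Has \cite{has} includes $200$ consecutive nearest neighbor estimates in a numerical study of a kernel version for regression, but the theorem there concerns the effect of a random projection. Mojirsheibani and Pouliot \cite{mp} use nearest neighbors in the combining step, which is a different problem. Many neighborhood sizes are also used together, by other mechanisms, in Samworth \cite{sam}, Balsubramani et al.\ \cite{bdfm} and Puchkin and Spokoiny \cite{ps}. We know of no analysis of the nonlinear aggregate that uses the structure of nearest neighbor experts.

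That structure is simple: the answers at a point are the signs of a random walk, whose steps are the labels of the neighbors. From it we obtain two results. The first is a counterpart of Stone's theorem \cite{stone} with a necessary and sufficient condition. If $M/k\to0$, no relation at all between $M$ and $l$ is required. The condition $M/k\to0$ can itself be dropped exactly when $l$ is much larger than $k^{3d/2}$. The second result shows that for the usual splits, with $l=O(k)$, the aggregate converges only logarithmically, even though it contains experts with polynomial rates. This happens for every distribution satisfying standard smoothness and margin assumptions, and we compute the leading constant.

Section \ref{setup} fixes the notation and Section \ref{results} states the two theorems. Section \ref{example} gives an example and shows that discarding most of the experts restores a polynomial rate. The proofs are collected in the Appendix.

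\section{The setup}\label{setup}

Let $(X,Y)$ take values in $\RR^d\times\{0,1\}$, with the Euclidean norm on $\RR^d$, and let $\mu$ be the law of $X$. We write
\[
\eta(x)=\PP(Y=1|X=x),\qquad \theta=2\eta-1,\qquad g^*=\II_{\{\theta>0\}},\qquad d\nu=|\theta|\,d\mu .
\]
The excess risk of a data-dependent classifier $g$ is
\[
\Delta(g)=\PP(g(X)\ne Y)-\PP(g^*(X)\ne Y)=\int\PP\big(g(x)\neq g^*(x)\big)\,\nu(dx).
\]
An iid sample of size $n=k+l$ is split into $\mathcal D_k=\{(X_i,Y_i):i\le k\}$ and $\mathcal E_l=\{(X_i,Y_i):k<i\le n\}$. Given $x$, we order $\mathcal D_k$ by distance to $x$, breaking ties by the index, and denote the ordered labels by $Y_{(1)}(x),Y_{(2)}(x),\dots$ For $M\le(k+1)/2$ put
\[
S_j(x)=\sum_{i=1}^j\big(2Y_{(i)}(x)-1\big),\qquad g_{mk}(x)=\II_{\{S_{2m-1}(x)>0\}},\quad m=1,\dots,M .
\]
We call $g_{mk}(x)$ the \emph{answer of rank} $2m-1$, and write $\mathbf{g_k}=(g_{1k},\dots,g_{Mk})$. The \emph{cell} of $x$ is $A(x)=\{x':\mathbf{g_k}(x')=\mathbf{g_k}(x)\}$, and the points of $\mathcal E_l$ in $A(x)$ are the \emph{voters} of $x$. The classifier of \cite{cfkl} is
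\begin{equation}\label{rule}
g_T(x)=1\quad\Longleftrightarrow\quad\sum_{j=k+1}^n(2Y_j-1)\II_{\{X_j\in A(x)\}}>0 .
\end{equation}
As in \cite{cfkl}, a point with no voters gets the label $0$. The numbers $k,l,M$ are deterministic functions of $n$, and limits are taken as $n\to\infty$. The rule is \emph{universally consistent} if $\Delta(g_T)\to0$ for every law of $(X,Y)$.

\section{Asymptotic results}\label{results}

The first result describes all the admissible choices of the parameters.

\begin{thm}\label{consistency}
The rule $g_T$ is universally consistent in $\RR^d$ if and only if
\begin{equation}\label{cond}
M\to\infty,\qquad l\to\infty,\qquad \min\Big\{\frac Mk,\ \frac{k^{3d/2}}{l}\Big\}\to0 .
\end{equation}
When \eqref{cond} fails, consistency fails for some law with $X$ uniform on a ball and $\eta$ of class $C^\infty$.
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] The aggregate of all the odd nearest neighbor rules, that is $M=\lfloor(k+1)/2\rfloor$, is universally consistent if and only if $k\to\infty$ and $k=o(n^{2/(3d)})$.
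\item[b)] The exponent has the following origin. As $x$ travels a unit distance, about $k^2$ pairs of consecutive neighbors exchange places. An exchange alters an answer only if the walk is at zero, which has probability of order $k^{-1/2}$ in the worst case. The cells may therefore have width $k^{-3/2}$.
\item[c)] When $M/k\to0$, the proof uses the geometry only through the almost everywhere convergence of the averages of $\eta$ over shrinking balls to its value at the center. This part therefore holds for functional data in a separable metric space whenever that property holds.
\end{itemize}
\end{rmk}

For the rate of convergence we need two assumptions.
\begin{itemize}
\item[$(\mathcal A_1)$] $X$ takes values in a compact convex set $\mathcal X$ with nonempty interior. It has a density $f$ that is positive on $\mathcal X$, and $f$ and $\eta$ are H\"older continuous on $\mathcal X$, with any positive exponent.
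\item[$(\mathcal A_2)$] For some $\beta,c_+>0$, as $t\downarrow0$,
\[
\mu(0<\theta\le t)\sim c_+t^\beta\qquad\text{and}\qquad\mu(-t\le\theta<0)=O(t^\beta).
\]
\end{itemize}
We also need a probability law given by the Catalan numbers, and its entropy:
\[
\pi_j=\frac1{j+1}\binom{2j}{j}4^{-j}\quad(j\ge1),\qquad H=\sum_{j\ge1}\pi_j\log\frac1{\pi_j}\approx3.95 .
\]

\begin{thm}\label{rate}
Assume $(\mathcal A_1)$, $(\mathcal A_2)$, $l\to\infty$ and $l=O(k)$.
\begin{itemize}
\item[a)] If $M/(\log l)^2\to\infty$ and $M\le k^{1-\zeta}$ for some $\zeta\in(0,1)$, then
\begin{equation}\label{exact}
\Delta(g_T)\sim c_+\,\beta\,\Gamma(1+\beta)\Big(\frac{H}{2\log l}\Big)^{1+\beta}.
\end{equation}
\item[b)] If $\mu(\theta<0)>0$, then for every choice of the sequence $M$,
\[
\liminf\ (\log l)^{2+\beta}\Delta(g_T)>0 .
\]
\item[c)] In the setting of a), suppose that $\sup_{\mathcal X}\eta<1$. There is $c>0$ such that for all large $n$ the following holds for some $l'\in[\sqrt l,l]$. If $l'$ points are used in \eqref{rule}, every classifier that agrees with $g_T$ at the points having a voter has excess risk at least $c(\log l)^{-2-\beta}$.
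\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] At a point $x$ the answers change about $1/(2|\theta(x)|)$ times, however large $M$ is. This is why the number $2^M$ plays no role in Theorem \ref{consistency}. Each change, however, divides the mass of the cell by about $e^H$. Points with $|\theta(x)|$ of order $1/\log l$ are then often left without voters, which leads to \eqref{exact}.
\item[b)] Part c) shows that another treatment of the points without voters cannot give a polynomial bound valid for all $l\le k$.
\end{itemize}
\end{rmk}

\section{A simple example}\label{example}

Let $X$ be uniform on $[0,1]^d$ and $\eta(x)=x_1$, so that $\beta=1$ and $c_+=1/2$. Take $k=l=n/2$ and $M=\lfloor\sqrt k\rfloor$. The last expert has an excess risk that is polynomially small in $n$. For the aggregate, Theorem \ref{rate} gives, in every dimension,
\[
\Delta(g_T)\sim\frac{H^2}{8(\log n)^2}.
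\]
Now fix an odd $q\ge3$ and keep only the experts with $1,q,q^2,\dots$ neighbors. There are at most $2k^{\log2/\log q}$ cells. By Lemma \ref{count} below, the excess risk of the new aggregate exceeds that of its best expert by at most $(2k^{\log 2/\log q}/l)^{1/2}$, so it is polynomially small too.

\section{Concluding remarks}
\begin{itemize}
\item Consecutive nearest neighbor rules can be aggregated in numbers far beyond $\log_2l$, and \eqref{cond} is the exact condition for universal consistency.
\item With a fixed number of consistent experts, the aggregate inherits their rate already for $l$ of order $\log k$ \cite[Remark 2]{cfkl}. With consecutive nearest neighbor rules it falls far behind its best expert even for $l=k$. A geometric grid of experts avoids the logarithmic rate.
\item We have not treated rates for $l\gg k$, nor the flexible rule of \cite{cfkl}, which tolerates some disagreement. We do not claim that the exponent $2+\beta$ in Theorem \ref{rate} b) and c) is optimal.
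\end{itemize}

\section{Appendix: Proofs}

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the query points, and may change from line to line. We call $2Y_i-1$ the \emph{sign} of the $i$th observation. The first lemma is the usual histogram estimate restricted to some of the cells. It holds for arbitrary experts.

\begin{lem}\label{count}
Let $\mathcal U$ be a union of at most $N$ cells, chosen as a function of $\mathcal D_k$. Then
\[
\EE\,\nu\big(\mathcal U\cap\{g_T\ne g^*\}\big)\le\min_{m\le M}\Delta(g_{mk})+\sqrt{N/l}.
\]
\end{lem}

\begin{proof}
Condition on $\mathcal D_k$. For a cell $A$ let $p_A=\int_A\theta\,d\mu$, and let $\hat p_A$ be its empirical version on $\mathcal E_l$. Both $g_T=\II_{\{\hat p_A>0\}}$ and $g_{mk}$ are constant on $A$, so
\[
\nu(A\cap\{g_T\ne g^*\})-\nu(A\cap\{g_{mk}\ne g^*\})=(g_{mk}-g_T)p_A\le|\hat p_A-p_A| .
\]
The right side has mean at most $\sqrt{\mu(A)/l}$. Sum over the cells of $\mathcal U$ and apply the Cauchy--Schwarz inequality.
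\end{proof}

We handle ties as in Chaudhuri and Dasgupta \cite{cd}. Attach independent uniform variables $U_i$ to the observations, and order $\mathcal D_k$ lexicographically by $(\|X_i-x\|,U_i)$. This does not change the law of the classifier, since it amounts to a random relabeling of the sample. For fixed $x$ the variables
\[
V_i^x=\mu\{a:\|a-x\|<\|X_i-x\|\}+U_i\,\mu\{a:\|a-x\|=\|X_i-x\|\}
\]
are iid uniform on $[0,1]$, and almost surely they induce the same order. Let $\rho(x,x')$ be the probability that two given observations are ordered differently from $x$ and from $x'$. This pseudometric is a version of the crossing distance of Chazelle and Welzl \cite{cw}.

\begin{lem}\label{stable}
\begin{itemize}
\item[a)] For $0<\delta\le1$ there is a set of at most $C_d\delta^{-d}$ points such that every $x\in\RR^d$ is within $\rho$-distance $\delta$ of one of them.
\item[b)] For all $x,x'$ and $J\ge1$,
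\[
\PP\big(S_j(x)S_j(x')<0\text{ for some odd }j\in[J,k]\big)\le k^2\rho(x,x')/\sqrt J .
\]
\end{itemize}
\end{lem}

\begin{proof}
a) Let $\mathcal C_x$ be the set of pairs $((a,u),(a',u'))$ in which the first element precedes the second as seen from $x$. Then $\rho(x,x')$ is the probability of $\mathcal C_x\triangle\mathcal C_{x'}$. Since $\|a-x\|^2-\|a'-x\|^2$ is affine in $x$, a fixed pair belongs to $\mathcal C_x$ exactly when $x$ lies in a certain open, closed or trivial half-space. Any $d+1$ half-spaces cut $\RR^d$ into fewer than $2^{d+1}$ pieces, so the class $\{\mathcal C_x\}$ has VC dimension at most $d$. By Haussler's theorem \cite{haussler}, a subfamily of such a class whose pairwise symmetric differences have probability greater than $\delta$ has at most $e(d+1)(2e/\delta)^d$ members. Take a maximal subfamily.

b) Consider the lines $\phi_i(t)=(1-t)V_i^x+tV_i^{x'}+\epsilon U_i'$, $0\le t\le1$, where the $U_i'$ are new independent uniform variables. With probability tending to one as $\epsilon\downarrow0$, they are ordered at $t=0$ and $t=1$ as the sample is from $x$ and $x'$. Almost surely no three lines meet at a point, so the order evolves by exchanges of adjacent lines.

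The $j$th partial sum of the signs changes only when the lines in places $j$ and $j+1$ cross. For odd $j$, it changes sign only if the preceding $j-1$ signs add up to zero. Thus a change of sign with $j\ge J$ requires two lines crossing at a point $(t,y)$ such that the set $\{i:\phi_i(t)<y\}$ has an even size $2s\geq J-1$ and contains exactly $s$ labels equal to $1$. Given the two lines and the size $2s$, the number of such labels is binomial. It equals $s$ with probability at most
\[
\binom{2s}{s}4^{-s}\le(2s+1)^{-1/2}\le J^{-1/2}.
\]
Two given lines cross with probability tending to $\rho(x,x')$. Sum over the pairs and let $\epsilon\downarrow0$.
\end{proof}

The next lemma goes in the opposite direction. It shows that a walk with many zeros loses its answers under a very small move of the query point. Let $a_1,a_2,\dots$ be the points, listed by increasing norm, of a homogeneous Poisson process in $\RR^d$ with one point on average in the unit ball. Fix an integer $N$. The first $N$ points receive signs that may depend on $a_1,\dots,a_N$ and on independent randomness. The others receive fair signs, independent of each other and of everything else. Define the walks $S_j(z)$ as before.

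\begin{lem}\label{sensitive}
Let $K\ge2$, $N<N'\le KN$ and $0<\delta=\|z\|\le KN^{1/d}$. Put
\[
Z=\{t\text{ odd}:\ N<t\le N',\ S_{t-1}(0)=0\}.
\]
Then, with constants depending only on $K$ and $d$,
\begin{multline*}
\PP\big(|Z|\ge\sqrt N/K\text{ and }S_t(0)S_t(z)>0\text{ for all }t\in Z\big)\\
\le C\exp\big(-c\min\{\delta N^{3/2-1/d},\,N^{1/(4d)}\}\big).
\end{multline*}
\end{lem}

\begin{proof}
We may assume that $N$ is large. Call $t$ \emph{fresh} if $a_t$ is not among the $t$ nearest neighbors of $z$, and let $\Phi$ be the number of fresh elements of $Z$.

\emph{Step 1: each fresh element of $Z$ costs a factor $1/2$.} Condition on all the positions and on the first $N$ signs. For $N<t\le N'$ put $W_t=2\,\II_{\{S_t(0)S_t(z)>0\}}$ if $t$ is a fresh element of $Z$, and $W_t=1$ otherwise. If $t$ is fresh, the sign of $a_t$ does not enter $S_{t-1}(0)$, $S_t(z)$ or any $W_s$ with $s<t$. If moreover $t\in Z$, that sign equals $S_t(0)$. Averaging over it, successively for $t=N',N'-1,\dots$, gives $\EE\prod_tW_t=1$. On the event in the statement the product equals $2^\Phi$. By the Cauchy--Schwarz inequality, the probability of that event is at most
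\begin{equation}\label{cs}
\big(\EE\big[2^{-\Phi}\II_{\{|Z|\ge\sqrt N/K\}}\big]\big)^{1/2}.
\end{equation}

\emph{Step 2: many indices are fresh.} Write $r_t=\|a_t\|$, $u_t=a_t/r_t$ and $\xi_t=r_t^d-r_{t-1}^d$. The $\xi_t$ are standard exponential, the $u_t$ are uniform on the sphere, and all are independent. Let $v=z/\delta$ and $D=\delta N^{1-1/d}$. The event
\[
\Omega_0=\{r_N^d\ge N/2,\ r_{N'+1}^d\le2KN\}
\]
has probability at least $1-Ce^{-cN}$. On it, the mean value theorem gives
\begin{equation}\label{gaps}
c_1\delta\xi_t/D\le r_t-r_{t-1}\le C_1\delta\xi_t/D,\qquad N<t\le N'+1 .
\end{equation}
We shall define an event $\Omega$, and events $F_t$ depending only on $(\xi_t,\xi_{t+1},u_t,u_{t+1})$, such that $t\in(N,N']$ is fresh on $\Omega\cap F_t$ and
\begin{equation}\label{events}
\PP(\Omega^c)\le C\exp(-cN^{1/(4d)}),\qquad p:=\PP(F_t)\ge c\min\{D,N^{-1/8}\}.
\end{equation}

Suppose first that $D\le N^{1/(4d)}$. Let $\Omega=\Omega_0$, $h=\min\{1/2,c_1/D\}$ and
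\[
F_t=\big\{\xi_t>1,\ \ \xi_{t+1}<D/(2C_1),\ \ \langle u_t,v\rangle\le-1+h,\ \ \langle u_{t+1},v\rangle\ge1/2\big\}.
\]
Then $p\ge c\min\{1,D\}h^{(d-1)/2}$, which gives \eqref{events}. On $\Omega\cap F_t$,
\[
\|a_t-z\|\ge\langle a_t-z,u_t\rangle\ge r_t+\delta(1-h).
\]
For $s<t$, \eqref{gaps} gives $\|a_s-z\|\le r_{t-1}+\delta<r_t+\delta(1-h)$. Also $\delta\le r_{t+1}$ for large $N$, so $\|a_{t+1}-z\|\le r_{t+1}<r_t+\delta/2$. Hence $t$ points are closer to $z$ than $a_t$, and $t$ is fresh.

Suppose now that $D>N^{1/(4d)}$, and let $F_t=\{\langle u_t,v\rangle\le-1/2\}$, so that $p\ge c$. Fix a point $a$ with $N/2\le\|a\|^d\le2KN$ and $\langle a,v\rangle\le-\|a\|/2$. Consider the open balls $B=B(0,\|a\|)$ and $B'=B(z,\|a-z\|)$. We have $\|a-z\|\ge\|a\|+\delta/2$ and $B'\subset B(0,\|a\|+2\delta)$. The numbers of points in $B'\setminus B$ and $B\setminus B'$ are therefore independent Poisson variables, with means $m_1,m_2\le CD$ and $m_1-m_2\ge cD$. By Chernoff's bound, $B'$ fails to contain more points than $B$ with probability at most
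\[
\exp\big(-(\sqrt{m_1}-\sqrt{m_2})^2\big)\le e^{-cD}.
\]
By the Mecke formula \cite[Theorem 4.1]{lp}, the expected number of points $a$ of the process in this region for which the failure occurs is at most $2KNe^{-cD}$. Let $\Omega$ be the part of $\Omega_0$ where there is no such point. Then \eqref{events} holds, and $t$ is fresh on $\Omega\cap F_t$.

\emph{Step 3.} The events $F_t$ with $t>N$ odd are independent. They are also independent of the sequence of signs, and hence of $Z$. Since $\Phi\ge\sum_{t\in Z}\II_{F_t}$ on $\Omega$, the expectation in \eqref{cs} is at most $\PP(\Omega^c)+(1-p/2)^{\sqrt N/K}$. Now apply \eqref{events}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
\emph{Sufficiency.} Note that $k\to\infty$. Passing to subsequences, we may assume that either $M/k\to0$ or $k^{3d/2}/l\to0$.

Let $m_x(v)=\EE(2Y_1-1\,|\,V_1^x<v)$. It is a convex combination of the $\mu$-averages of $\theta$ over an open and a closed ball centered at $x$. For $x$ in the support of $\mu$, their radius tends to zero with $v$. The Besicovitch differentiation theorem thus gives $m_x(v)\to\theta(x)$ as $v\downarrow0$, for $\mu$-almost every $x$. Fix $\varepsilon\in(0,1)$. Since $\nu(\theta=0)=0$, there is $\tau\in(0,1/4)$ such that
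\[
G=\{x:\ m_x(v)\operatorname{sign}\theta(x)\ge\tau\text{ for all }0<v\le2\tau\}
\]
satisfies $\nu(G^c)\le\varepsilon$.

Given that the $(j+1)$th smallest of the $V_i^x$ equals $v$, the variable $S_j(x)$ is a sum of $j$ iid signs with mean $m_x(v)$. For $x\in G$ and $v\le2\tau$, Hoeffding's inequality bounds the conditional probability of $S_j(x)\theta(x)\le0$ by $e^{-j\tau^2/2}$. With probability tending to one, more than $\tau k+1$ of the $V_i^x$ are below $2\tau$. Hence there is a fixed integer $J$ such that, for large $n$,
\begin{equation}\label{settle}
\PP\big(S_j(x)\theta(x)\le0\text{ for some }j\in[J,\tau k]\big)\le\varepsilon,\qquad x\in G .
\end{equation}
In particular $\Delta(g_{Jk})\le2\varepsilon$, and $J\le M$ for large $n$.

If $M/k\to0$, let $\mathcal U$ be the union of the cells whose answers of rank at least $J$ are all equal. There are at most $2^J$ of them, and $\EE\nu(\mathcal U^c)\le2\varepsilon$ by \eqref{settle}. Lemma \ref{count} gives $\Delta(g_T)\le4\varepsilon+\sqrt{2^J/l}$.

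If $k^{3d/2}/l\to0$, take the set of Lemma \ref{stable} a) with $\delta=\varepsilon\sqrt\tau\,k^{-3/2}$. Let $\mathcal U$ be the union of the cells with two properties: their answers of rank in $[J,\tau k]$ are all equal, and their answers of rank above $\tau k$ coincide with those of some point of this set. There are at most $2^JC_d\delta^{-d}$ such cells. By \eqref{settle} and Lemma \ref{stable} b), $\EE\nu(\mathcal U^c)\le3\varepsilon$. Therefore $\Delta(g_T)\le5\varepsilon+C(k^{3d/2}/l)^{1/2}$. In both cases $\Delta(g_T)\to0$, because $\varepsilon$ is arbitrary.

\medskip
\emph{Necessity.} Let $X$ be uniform on the unit ball. Let $\theta\not\equiv0$ be an odd $C^\infty$ function with $|\theta|\le1/2$, supported in $B(0,s)$, where $s$ is small. Put $\operatorname{err}(x)=\PP(g_T(x)\ne g^*(x))$.

All the labels in $\mathcal E_l$ are $0$ with probability at least $4^{-l}$, and then $g_T\equiv0$. So consistency requires $l\to\infty$. Next take $x,x'$ with $\theta(x)>0>\theta(x')$. With probability at least $4^{-4M}$, the $2M-1$ nearest neighbors of both points all have label $1$, and then $g_T(x)=g_T(x')$. So $\operatorname{err}(x)+\operatorname{err}(x')\ge4^{-4M}$, and consistency requires $M\to\infty$.

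It remains to consider a subsequence along which $k\to\infty$, $M\ge bk$ and $l\le k^{3d/2}/b$, for some $b\in(0,1)$. Choose $s$ with $(8s)^d\le b/2$. Put $N=\lceil(3s)^dk\rceil$, so that $2N\le2M-1$ for large $n$. For $x\in B(0,s)$ let
\[
Z(x)=\{t\text{ odd}:N<t\le2N,\ S_{t-1}(x)=0\},\qquad G_x=\{|Z(x)|\ge\sqrt N/2\}.
\]

We first show that $\PP(G_x)\ge c_0>0$. The ball $B(x,2s)$ contains the support of $\theta$. The sum of the signs in this ball thus has mean zero and variance $(2s)^dk\le2N/3$. With probability at least $1/3-o(1)$, the ball contains at most $N$ points and this sum is at most $\sqrt N$ in absolute value. The later steps of the walk are fair and independent, so $|S_N(x)|\le3\sqrt N$ with conditional probability at least $3/4$. For the simple random walk, the passage time to level $r$ and the time of the $r$th return to zero, divided by $r^2$, converge to a law with positive density on $(0,\infty)$ \cite[Chapter III]{feller}. Hence, with probability bounded away from zero, the walk then reaches zero and returns to it $\lceil\sqrt N\rceil$ times in fewer than $N$ steps. This proves the claim.

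We next show that, for $x,x'\in B(0,s)$,
\begin{equation}\label{small}
\PP\big(G_x,\ x'\in A(x)\big)\le C\exp\big(-c\min\{k^{3/2}\|x-x'\|,\,k^{1/(4d)}\}\big).
\end{equation}
Let $\Omega_1$ be the event that $B(x,2s)$ contains at most $N$ points, while $B(x,7s)$ and $B(x',7s)$ each contain at least $2N$. Then $\PP(\Omega_1^c)\le Ce^{-ck}$. The event that $\Omega_1$ and $G_x$ occur and that $x,x'$ have the same answers at the ranks in $Z(x)$ depends only on the labeled points in $B(0,8s)$. This ball has mass $v\le1/2$, and for all $j$,
\[
\frac{\PP(\mathrm{Bin}(k,v)=j)}{\PP(\mathrm{Poi}(kv)=j)}=\frac{\PP(\mathrm{Poi}(k-kv)=k-j)}{\PP(\mathrm{Poi}(k)=k)}\le C .
\]
At the cost of a constant factor we may therefore replace the sample by a homogeneous Poisson process with the same intensity. On $\Omega_1$, the points after the first $N$ neighbors of $x$ have fair signs. Apply the map $a\mapsto k^{1/d}(a-x)$ and Lemma \ref{sensitive}, with $K=2$, $N'=2N$ and $\delta=k^{1/d}\|x-x'\|$. This gives \eqref{small}.

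Integrating \eqref{small} in $x'$ yields
\[
\EE\big[\II_{G_x}\,\mu(A(x)\cap B(0,s))\big]\le Ck^{-3d/2}.
\]
By Markov's inequality, $\mu(A(x)\cap B(0,s))\le C'k^{-3d/2}$ with probability at least $c_0/2$. Since $l\le k^{3d/2}/b$, with probability bounded away from zero $x$ has no voter in $B(0,s)$. Its voters, if there are any, then have fair labels, and $g_T(x)=0$ with conditional probability at least $1/2$. Hence $\operatorname{err}(x)\ge c$ whenever $\theta(x)>0$, and the rule is not consistent.
\end{proof}

For Theorem \ref{rate} we need one more lemma. A \emph{run} of a finite or infinite binary sequence $w$ is a maximal block of equal entries. It is \emph{completed} if another entry follows it. Let $R_1,\dots,R_Q$ be the lengths of the completed runs, and put
\[
I(w)=\sum_{i=1}^Q\log(1/\pi_{R_i}).
\]
We use $I$ as a code length, as in the typical set arguments of information theory \cite{ct}. Let $\PP_\vartheta$ denote the law of a walk $(S_j)$ with iid steps $\pm1$ of mean $\vartheta$, which we call the \emph{ideal walk}.

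\begin{lem}\label{runs}
Let $w=(\II_{\{S_{2m-1}>0\}})_{m\ge1}$ be the answers of the ideal walk, with $\vartheta\neq0$, and let $I=I(w)$.
\begin{itemize}
\item[a)] $\PP_\vartheta(I>u)\le2e^{-c|\vartheta|u}$ for all $u>0$, with an absolute constant $c>0$.
\item[b)] As $\vartheta\to0$, we have $I/Q\to H$ in probability, $\PP_\vartheta(|\vartheta|I>u)\to e^{-2u/H}$ uniformly in $u\ge0$, and $\EE_\vartheta(R_1+\dots+R_Q)=O(\vartheta^{-2})$.
\end{itemize}
\end{lem}

\begin{proof}
A run of ones of length $j$ corresponds to a first passage from $1$ to $-1$ in $2j$ steps. There are $4^j\pi_j$ such paths \cite[Chapter III]{feller}, and the same holds for runs of zeros. So under $\PP_0$ the run lengths are iid with law $\pi$, and independent of the first answer. A path of length $2i+1$ ending at $\pm1$ has likelihood ratio $(1\pm\vartheta)(1-\vartheta^2)^i$ with respect to $\PP_0$. Consequently, with $i=j_1+\dots+j_r$,
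\begin{equation}\label{renewal}
\PP_\vartheta\big(Q\ge r,\ R_1=j_1,\dots,R_r=j_r,\ S_{2i+1}=\pm1\big)=\frac{1\pm\vartheta}2\prod_{m=1}^r\pi_{j_m}(1-\vartheta^2)^{j_m}.
\end{equation}
The case $|\vartheta|=1$ is trivial, so let $|\vartheta|<1$. Add the two signs in \eqref{renewal} and use the Catalan generating function,
\[
\sum_{j\ge1}\pi_j(1-\vartheta^2)^j=\frac{1-|\vartheta|}{1+|\vartheta|}=:q_\vartheta\le e^{-2|\vartheta|}.
\]
It follows that $\PP_\vartheta(Q\ge r)=q_\vartheta^r$, and that given $Q$ the lengths are iid with law $\pi_j(1-\vartheta^2)^j/q_\vartheta$.

The sequence $\pi_j$ is decreasing and of order $j^{-3/2}$, and the last law is stochastically smaller than $\pi$. Under that law, the mean of $\pi_R^{-1/4}$ is therefore at most $b_0=\sum_j\pi_j^{3/4}\in(1,\infty)$. Thus
\[
\PP_\vartheta(I>u)\le q_\vartheta^{r+1}+b_0^re^{-u/4},
\]
and $r=\lfloor u/(8\log b_0)\rfloor$ gives a).

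As $\vartheta\to0$, the variable $|\vartheta|Q$ converges in law to an exponential variable with rate $2$. The summands of $I$ have bounded variances, and their mean tends to $H$. This gives the first two assertions of b). Finally, $\EE_\vartheta Q=O(1/|\vartheta|)$ and $\sum_jj\pi_j(1-\vartheta^2)^j=O(1/|\vartheta|)$, which gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $\lambda=\log l$. Since $l=O(k)$, every negative power of $k$ is $O(e^{-c\lambda})$. By $(\mathcal A_2)$,
\begin{equation}\label{margin}
\nu(|\theta|\le t)\le Ct^{1+\beta},\qquad t>0 .
\end{equation}
We prove a) in four steps. Write $I(x)=I(\mathbf{g_k}(x))$, and fix $\gamma\in(0,1/2)$ and $T>1$.

\emph{Step 1: comparison with the ideal walk.} By $(\mathcal A_1)$, a ball of radius $k^{-\zeta/(2d)}$ centered in $\mathcal X$ has mass at least $ck^{-\zeta/2}$. By Chernoff's bound and H\"older continuity there is $\omega=O(k^{-c})$ such that, for each $x\in\mathcal X$, the event
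\[
\Omega_x=\{|\theta(X_i)-\theta(x)|\le\omega\text{ for the $2M-1$ nearest neighbors $X_i$ of $x$}\}
\]
has probability at least $1-C\exp(-k^c)$.

Let $|\theta(x)|\ge\lambda^{-2}$, and condition on positions in $\Omega_x$. We can couple the steps of $S_j(x)$, $j\le 2M-1$, with those of the ideal walk of mean $\theta(x)$, each pair differing with probability at most $\omega$. By Hoeffding's inequality, both walks have the sign of $\theta(x)$ at all $j\ge\lambda^5$, except with probability $2\sum_{j\ge\lambda^5}e^{-j\theta(x)^2/8}$. Hence
\begin{equation}\label{coupling}
\begin{array}{c}
\mathbf{g_k}(x)\text{ equals the first $M$ answers of the ideal walk,}\\
\text{except with probability }O(e^{-c\lambda}).
\end{array}
\end{equation}
Let $\mathcal B$ be the set of $x$ with $t(x):=\lambda|\theta(x)|\in[1/T,T]$ that lie at distance at least $k^{-1/(2d)}$ from the boundary of $\mathcal X$. The last restriction removes a set of mass $O(e^{-c\lambda})$. Since $M/\lambda^2\to\infty$, Lemma \ref{runs} b) and \eqref{coupling} give, for each $u>0$ and uniformly on $\mathcal B$,
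\begin{equation}\label{tail}
\PP(I(x)>u\lambda)=e^{-2ut(x)/H}+o(1).
\end{equation}
Lemma \ref{runs} a), \eqref{margin} and \eqref{coupling} give
\begin{equation}\label{outside}
\limsup\ \lambda^{1+\beta}\int_{\mathcal B^c}\PP(I(x)>\lambda/2)\,\nu(dx)\le\varepsilon_T,
\end{equation}
where $\varepsilon_T\to0$ as $T\to\infty$.

\emph{Step 2: cells with a short code are learned.} A vector $w\in\{0,1\}^M$ is determined by its first entry and the lengths of its completed runs. So the sum of $e^{-I(w)}$ over the vectors with a given $Q$ is at most $2$. Also $Q\le I(w)$, because $\pi_j\le1/4$. Hence at most $2(\lambda+1)l^{1-\gamma}$ vectors have $I(w)\le(1-\gamma)\lambda$. By \eqref{coupling}, Hoeffding's inequality and \eqref{margin},
\[
\Delta(g_{Mk})\le\int e^{-M\theta^2/2}d\nu+O(\lambda^{-2-2\beta})=o(\lambda^{-1-\beta}).
\]
Lemma \ref{count} now gives
\begin{equation}\label{short}
\int\PP\big(I(x)\le(1-\gamma)\lambda,\ g_T(x)\ne g^*(x)\big)\,\nu(dx)=o(\lambda^{-1-\beta}).
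\end{equation}

\emph{Step 3: points with a long code have no voters.} We show that, uniformly on $\mathcal B$,
\begin{equation}\label{long}
\PP\big(I(x)>(1+\gamma)\lambda,\ x\text{ has a voter}\big)\to0 .
\end{equation}
Fix $\varepsilon\in(0,1)$. For a large integer $K$ put $N=\lceil\lambda^2/\sqrt K\rceil$ and $N'=KN$. Note that $N'\le2M-1$ for large $n$. Let $w(x)$ be the vector of answers of rank at most $N'$. Let $Z(x)$ be the set of odd $j\in(N,N']$ with $S_{j-1}(x)=0$, and put
\[
G_x=\{I(w(x))>(1+\gamma)\lambda,\ \ |Z(x)|\ge\sqrt N/K\}.
\]
Consider the ideal walk. By Lemma \ref{runs} b), its last change of answer has rank at most $N'$, except with probability $O(T^2K^{-1/2})$. Also $I>\lambda$ implies $Q\ge\lambda/(2H)$, except with probability $o(1)$. Each change of answer is preceded by a zero of the walk, and the expected number of zeros up to time $N$ is $O(\sqrt N)=O(\lambda K^{-1/4})$. By Markov's inequality and \eqref{coupling}, we can therefore fix $K$ so that
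\[
\PP\big(I(x)>(1+\gamma)\lambda,\ G_x^c\big)\le\varepsilon+o(1).
\]
The probability that $G_x$ occurs and $x$ has a voter is at most
\begin{equation}\label{union}
l\int\PP\big(G_x,\ w(x')=w(x)\big)\,\mu(dx').
\end{equation}
Let $h=(kf(x)v_d)^{-1/d}$, where $v_d$ is the volume of the unit ball, and let $r=(2N')^{1/d}h$. Any given ball of radius $r$ inside $B(x,4r)$ contains at least $N'$ points of $\mathcal D_k$, except with probability $e^{-c\lambda^2}$. We split \eqref{union} into three ranges.

(i) The range $\|x'-x\|\le\varepsilon h$ contributes at most $C\varepsilon^dl/k\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $K$.

(ii) Let $\varepsilon h<\|x'-x\|<3r$. Except with probability $2e^{-c\lambda^2}$, both $B(x,r)$ and $B(x',r)$ contain at least $N'$ points. The event in \eqref{union} then depends only on the labeled points in $B=B(x,4r)$. We replace them by a Poisson process with constant intensity $kf(x)$ and iid signs of mean $\theta(x)$. The error in total variation is at most $k\mu(B)^2$ plus the $L^1$ distance between the intensities of labeled points. By $(\mathcal A_1)$ this is $O(k^{-c})$. With respect to the same process with fair signs, the likelihood ratio on $B$ has second moment
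\[
\exp\big(2\cdot4^dN'\theta(x)^2\big)=O(1).
\]
Rescale by $h$, and apply the Cauchy--Schwarz inequality and Lemma \ref{sensitive}, with $6K$ in place of $K$ and $\delta\ge\varepsilon$. The integrand in \eqref{union} is then at most $C\exp(-c\lambda^{1/(2d)})$. Since $l\mu(B)=O(\lambda^2)$, this range contributes $o(1)$.

(iii) Let $\|x'-x\|\ge3r$. The open ball $B(x',\|x'-x\|-r)$ is disjoint from $B(x,r)$, and it contains a ball of radius $r$ lying inside $B(x,4r)$. So, except with probability $o(1/l)$, the sets of $N'$ nearest neighbors of $x$ and of $x'$ are disjoint and $\Omega_{x'}$ occurs. Condition on such positions and on the labels of these neighbors of $x$. This determines $G_x$ and $w=w(x)$.

The equality $w(x')=w$ prescribes the completed runs of the walk at $x'$. If their total length is $i$, the first $2i+1$ steps must form one of a set of paths ending at $\pm1$, whose total $\PP_0$-probability is $e^{-I(w)}$. By pairing up steps with down steps, each such path has conditional probability at most
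\[
\Big(\frac{1+\theta(x')+\omega}2\cdot\frac{1-\theta(x')+\omega}2\Big)^i\le\Big(\frac{1+\omega}2\Big)^{2i}\le3\cdot2^{-(2i+1)},
\]
because $N'\omega\to0$. On $G_x$, the conditional probability of $w(x')=w$ is thus at most $3l^{-1-\gamma}$. This range also contributes $o(1)$.

Since $\varepsilon$ is arbitrary, \eqref{long} follows.

\emph{Step 4: conclusion of a).} Recall that $g_T(x)=0$ when $x$ has no voter. Write $e_\pm(x)=\exp(-2(1\pm\gamma)t(x)/H)$. By \eqref{tail} and \eqref{long}, uniformly on $\mathcal B$,
\[
\PP(x\text{ has no voter})\ge e_+(x)-o(1),
\]
and
\[
\PP\big(I(x)>(1-\gamma)\lambda,\ g_T(x)\ne g^*(x)\big)\le e_-(x)-e_+(x)\II_{\{\theta(x)<0\}}+o(1).
\]
By $(\mathcal A_2)$, the image of $\lambda^{1+\beta}\nu$ under $\lambda\theta$ converges weakly on $[1/T,T]$ to $c_+\beta t^\beta dt$, and it has bounded mass on $[-T,-1/T]$. Integrate the first inequality over $\mathcal B\cap\{\theta>0\}$ for a lower bound. Integrate the second over $\mathcal B$, and add \eqref{outside} and \eqref{short}, for an upper bound. Letting $n\to\infty$, then $\gamma\to0$, then $T\to\infty$, we obtain
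\[
\lambda^{1+\beta}\Delta(g_T)\to c_+\beta\int_0^\infty t^\beta e^{-2t/H}dt=c_+\beta\,\Gamma(1+\beta)(H/2)^{1+\beta}.
\]
This is \eqref{exact}. The lower bound used only points without voters. Hence the quantity
\begin{equation}\label{empty}
\psi(l)=\int_{\{\theta>0\}}\EE\big[(1-\mu(A(x)))^l\big]\,\nu(dx)\le\Delta(g_T)
\end{equation}
is also equivalent to the right side of \eqref{exact}.

\medskip
b) Passing to subsequences, we may assume that $M/\lambda^2\to\infty$ or $M=O(\lambda^2)$. In the first case, note that adding experts shrinks the cells and so increases $\psi(l)$. Applying \eqref{empty} with $\min\{M,\lfloor\lambda^3\rfloor\}$ experts gives $\Delta(g_T)\ge c\lambda^{-1-\beta}$.

In the second case \eqref{coupling} remains valid, because its proof used no lower bound on $M$. Choose $c_2>0$ with $\nu(\theta\le-c_2)>0$, and take $x,x'$ with $\lambda^{-2}\le\theta(x)\le\lambda^{-1}$ and $\theta(x')\le-c_2$. By \eqref{renewal}, the first $M$ answers of the ideal walk at $x$ are all $0$ with probability at least
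\[
\frac12\sum_{j\ge M}\pi_j(1-\lambda^{-2})^j\ge c/\lambda .
\]
The ideal walk at $x'$ stays negative forever with probability at least $c_2$. On $\Omega_x\cap\Omega_{x'}$ the two points have disjoint sets of $2M-1$ nearest neighbors, so their answers are conditionally independent. They therefore share a cell with probability at least $c/\lambda$, and $\operatorname{err}(x)+\operatorname{err}(x')\ge c/\lambda$. It follows that $\operatorname{err}\ge c/(2\lambda)$ either at all such $x$ or at all such $x'$. Both sets have $\nu$-measure at least $c\lambda^{-1-\beta}$, which proves b).

\medskip
c) Keep $k$ and $M$, and let $l_0=\lceil\sqrt l\rceil$. Part a) applies to $l_0$ as well, so $\psi(l_0)\sim2^{1+\beta}\psi(l)$. When $j$ points are used in \eqref{rule},
\[
\chi(j):=\int_{\{\theta>0\}}\PP(x\text{ has exactly one voter})\,\nu(dx)=j\big(\psi(j-1)-\psi(j)\big).
\]
Hence $\sum_{l_0<j\le l}\chi(j)/j=\psi(l_0)-\psi(l)\ge c\lambda^{-1-\beta}$, and $\chi(l')\ge c\lambda^{-2-\beta}$ for some $l'\in(l_0,l]$. A single voter has label $0$ with conditional probability at least $1-\sup_{\mathcal X}\eta>0$, which proves c).
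\end{proof}

\end{document}
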